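\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\pdata}{p_{\textup{data}}}
\newcommand{\pref}{p_{\textup{ref}}}
\newcommand{\tmix}{t_{\textup{mix}}}
\newcommand{\emix}{\varepsilon_{\textup{mix}}}
\newcommand{\tv}[1]{\lVert #1 \rVert_{\textup{TV}}}

\title{A Short Proof of the Tau-Leaping Error Bound\\ for Discrete Denoising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the total variation bound of Campbell et
al.\ (2022) for discrete denoising models sampled with tau-leaping. We apply one
leap to the true marginal and compare the result with the Taylor expansion of
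that marginal. The reverse process is never constructed, and no coupling, change
of measure or smoothness of the reverse rate is needed. The argument proves the
full theorem without one of its three assumptions and with a smaller
discretization term. Changing a single estimate removes the other two
assumptions as well, at the price of a logarithmic term.
\end{abstract}

\section{Introduction}

A continuous time denoising model for discrete data corrupts the data with a
Continuous Time Markov Chain (CTMC), learns the rates of the reversed chain, and
generates samples by simulating the learned rates. Campbell et al.\
\cite{campbell} introduced this framework and proposed tau-leaping
\cite{gillespie} for the simulation. Their Theorem 1 bounds the total variation
distance from the sampled distribution to the data distribution by the sum of a
learning error, a discretization error and a mixing error. It covers general
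noising rates, and its discretization term is linear in the step size and
quadratic in the dimension.

The proof in \cite{campbell} shows that a leap is close to the transition kernel
of the exact reverse process, from every starting state. This takes four
ingredients: the construction of the reverse process; a perturbation bound for
time-inhomogeneous CTMCs, obtained by coupling their paths; a bound on the time
derivative of the reverse rate; and a representation of the leap as a CTMC with
translated rates, which is analyzed jump by jump under a Lipschitz assumption on
the reverse rate. Later analyses, discussed in Section \ref{sec:related}, obtain
other guarantees, mostly for particular noising rates. Those we know of that
bound the discretization error also control how the reverse rate changes during
a step.

We show that all four ingredients can be left out. The theorem is about one
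marginal distribution, so it is enough that a leap carries the true marginal at
time $t$ close to the true marginal at time $t-h$. These marginals solve a
linear equation whose coefficients are the \emph{forward} rates, which are
constant and bounded. The error of a step is then the sum of three explicit
vectors, displayed in \eqref{eq:split}. One is bounded using $e^{-u}\geq 1-u$,
one by hypothesis, and one by Taylor's formula. Summing over the steps and adding
the usual mixing estimate gives the theorem.

The Appendix contains complete proofs, which invoke no result from
\cite{campbell} or from the later literature.

\section{Background on Continuous Time Denoising Models}\label{sec:background}

\subsection{Forward Process and Reverse Rate}

We work in the setting of \cite[Section 4.5]{campbell}. The data distribution
$\pdata$ lives on $\X^D$, where $\X=\{1,\dots,S\}$ and $S\geq2$. Each coordinate
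is corrupted independently by a CTMC with time-homogeneous rate matrix $R$ and
stationary distribution $\pi$. (A rate matrix has nonnegative off-diagonal
entries and zero row sums.) Distributions are row vectors, and
$\tv{v}=\frac12\sum_x|v(x)|$ for every row vector $v$. Set
\[
  |R|=\max_a|R(a,a)|,\qquad \rho=D|R|,\qquad
  \tmix=\inf\Big\{t\geq0:\max_a\tv{e^{tR}(a,\cdot)-\pi}\leq\tfrac14\Big\}.
\]
We take $\tmix<\infty$, since our theorems are trivial otherwise.

Let $Q$ be the rate matrix of all $D$ coordinates together, written $R^{1:D}_t$
in \cite{campbell}. Thus $Q(x,y)=R(x^d,y^d)$ when $x$ and $y$ differ exactly in
coordinate $d$, $Q(x,y)=0$ when they differ in two or more coordinates, and
$|Q(x,x)|\leq\rho$. The forward marginals are $q_t=\pdata e^{tQ}$. The reverse
rate is the rate matrix $\hat R_t$ given by
\begin{equation}\label{eq:flux}
  q_t(x)\,\hat R_t(x,y)=q_t(y)\,Q(y,x)\qquad\text{for }x\neq y .
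\end{equation}
Except in Section \ref{sec:arbitrary} and its proof, $\pdata$ is strictly
positive, so $q_t$ is too and \eqref{eq:flux} determines $\hat R_t$. The model is
a rate matrix $\hat R^\theta_t$, whose accuracy is measured by a constant $M$
such that
\begin{equation}\label{eq:M}
  \sum_{y\neq x}\big|\hat R_t(x,y)-\hat R^\theta_t(x,y)\big|\leq M
  \qquad\text{for all }x\in\X^D,\ t\in(0,T].
\end{equation}
We write $\lambda_t(x)=-\hat R_t(x,x)$ and
$\lambda^\theta_t(x)=-\hat R^\theta_t(x,x)$ for the total rates out of $x$.

\subsection{Tau-Leaping}

A leap of length $h$ from state $x$ at time $t$ draws independent counts
$P_y\sim\text{Poisson}(h\hat R^\theta_t(x,y))$, $y\neq x$, and proposes
$x+\sum_yP_y(y-x)$. When the counts sum to two or more, the proposal may be
clamped or partly rejected so that it is a valid state. Let $K_{t,h}$ be the
resulting stochastic matrix on $\X^D$. If all counts vanish, the leap stays at
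$x$. If $P_y=1$ and the others vanish, it lands on $y$. Hence
\begin{equation}\label{eq:leap}
  K_{t,h}(x,x)\geq e^{-h\lambda^\theta_t(x)},\qquad
  K_{t,h}(x,y)\geq h\hat R^\theta_t(x,y)\,e^{-h\lambda^\theta_t(x)}
  \quad\text{for }y\neq x .
\end{equation}
We use nothing else about the sampler, so the rule for resolving multiple jumps
can be arbitrary.

Fix a grid $0=t_0<\dots<t_N=T$ with steps $\tau_k=t_k-t_{k-1}$ and
$\tau=\max_k\tau_k$. The sampler draws $y_N\sim\pref=\pi^{\otimes D}$ and then
$y_{k-1}\sim K_{t_k,\tau_k}(y_k,\cdot)$ for $k=N,\dots,1$. We write
$\mathcal L(y_k)$ for the law of $y_k$.

\section{Error Bound}\label{sec:bound}

\subsection{A Single Leap}

Equation \eqref{eq:flux} says that the reverse rate turns every probability flux
around. Summing it gives $q_t\hat R_t=-q_tQ$, and therefore
\begin{equation}\label{eq:split}
  q_tK_{t,h}-q_{t-h}
  =\underbrace{q_t\big(K_{t,h}-\Id-h\hat R^\theta_t\big)}_{\text{multiple jumps}}
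  +\underbrace{h\,q_t\big(\hat R^\theta_t-\hat R_t\big)}_{\text{model error}}
  +\underbrace{\big(q_t-h\,q_tQ-q_{t-h}\big)}_{\text{Taylor remainder}} .
\end{equation}
The reverse rate appears here at the single time $t$, and its rows are never
compared with one another. This is why we need no regularity in time or in the
state. Bounding the three terms gives the following estimate.

\begin{proposition}\label{prop:step}
Suppose that \eqref{eq:M} holds, $0<h\leq t\leq T$ and $hM\leq1$. Then
\[
  \tv{q_tK_{t,h}-q_{t-h}}\leq 3Mh+h^2\big(\rho^2+2\,\E_{q_t}[\lambda_t^2]\big).
\]
\end{proposition}

\subsection{The Full Sampler}

We use the first two assumptions of \cite[Appendix B.5]{campbell}. Here $x\sim y$
means that $x$ and $y$ agree in all but at most one coordinate.

\begin{assumption}\label{ass:pos}
$\pdata(x)>0$ for every $x\in\X^D$.
\end{assumption}

\begin{assumption}\label{ass:ratio}
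$q_t(x)\leq C_1q_t(y)$ whenever $x\sim y$ and $t\in[0,T]$. (In particular
$C_1\geq1$.)
\end{assumption}

Their third assumption, that
$\sum_z|\hat R_t(x,x+z)-\hat R_t(y,y+z)|\leq C_2$ whenever $x\sim y$, is not
needed. We abbreviate the mixing term as
\[
  \emix=2\exp\Big\{-\frac{T\log^22}{\tmix\log4D}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $D\geq1$. Under \eqref{eq:M} and Assumptions \ref{ass:pos} and
\ref{ass:ratio}, tau-leaping on any grid satisfies
\begin{equation}\label{eq:new}
  \tv{\mathcal L(y_0)-\pdata}\leq 3MT+2SC_1\big(D|R|\big)^2\tau T+\emix .
\end{equation}
Consequently, for every $C_2\geq0$,
\begin{equation}\label{eq:old}
  \tv{\mathcal L(y_0)-\pdata}\leq
  3MT+\Big\{\big(|R|SDC_1\big)^2+\tfrac12C_2\big(M+C_1SD|R|\big)\Big\}\tau T+\emix .
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is Theorem 1 of \cite{campbell}, with the same
constants. In particular, when $M$ and $C_1$ do not depend on $D$, as is assumed
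there, the dependence on the dimension is the one displayed. The learning and
mixing terms of \eqref{eq:new} are those of \eqref{eq:old}. In the
discretization term, $(SC_1)^2$ has become $2SC_1$ and the part involving $C_2$
has disappeared.

\subsection{Arbitrary Data Distributions}\label{sec:arbitrary}

This subsection is a by-product and plays no part in the proof of Theorem
\ref{thm:main}. That proof uses Assumption \ref{ass:ratio} only to bound
$\E_{q_t}[\lambda_t^2]$. It turns out that this moment is at most
$\rho^2+\rho/t$ for every data distribution. At states with $q_t(x)=0$ we set
$\hat R_t(x,\cdot)=\hat R^\theta_t(x,\cdot)$, so that \eqref{eq:M} asks nothing
there.

\begin{theorem}\label{thm:free}
For any $\pdata$ on $\X^D$, condition \eqref{eq:M} alone implies
\[
  \tv{\mathcal L(y_0)-\pdata}\leq
  3MT+3\big(D|R|\big)^2\tau T+2D|R|\,\tau\Big(1+\log\frac T\tau\Big)+\emix .
\]
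\end{theorem}

This bound requires no early stopping, and it depends on the noising rate and on
$S$ only through $|R|$ and $\tmix$. Because of the logarithm, it does not imply
Theorem \ref{thm:main} as $\tau\to0$.

\section{Related Work}\label{sec:related}

The closest work is \cite{campbell}. We keep its outer structure, in which
one-step errors are added up by contraction of total variation and the
initialization error is controlled by standard mixing estimates
\cite[Section 4.5]{levin}. The identity $q_t(Q+\hat R_t)=0$ also appears there, as
Proposition 4, where it justifies corrector steps but is not used for the error
bound. Our contribution is to use it, through \eqref{eq:split}, in place of the
whole one-step analysis.

Expanding a step in powers of its length and summing the local errors is the
classical consistency and stability method of numerical analysis, developed for
tau-leaping in \cite{rathinam}. Among generative models, \cite{qin} follows the
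argument of \cite{campbell} for an Euler sampler and invokes its perturbation
bound. For count data, \cite{wei} sums one-step total variation errors containing
squared jump rates, as our first term does, together with Lipschitz constants of
the rates in time and state. Both compare the sampler's step with an exact
transition kernel, which is the comparison we avoid. The adjoint analysis of
\cite{kan} bounds the error of the continuous time model. As in the middle term
of \eqref{eq:split}, it weights the rate error by the true marginal. It also uses
the cancellation that gives $\E_{q_t}[\lambda_t]\leq\rho$ below.

Another line of work assumes an entropy-type loss in place of \eqref{eq:M}. Bounds
in Kullback--Leibler divergence are derived by a change of measure in
\cite{ren,dmitriev} and by differential inequalities in \cite{liang25}. For the
uniform rate, \cite{dmitriev} obtains a step count that is linear in $D$ up to
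logarithms, which is a better dependence on the dimension than ours. Through
Pinsker's inequality these bounds give total variation errors of the order of the
square root of the step size, as does the analysis of discrete flows in
\cite{wan}, so they do not yield \eqref{eq:old}. Total variation is treated
directly in \cite{liang26} for masked diffusion. Several of these works already
do without bounds on the true probability ratios. The interest of Theorem
\ref{thm:free} is that it does so for a general rate $R$, at nearly first order
in $\tau$, in a few lines. Its proof uses the classical uniformization formula
\cite{jensen}, which \cite{chen} applied to simulate the reverse process exactly.

\section{Discussion}

We have reduced the tau-leaping error bound to one identity and three elementary
estimates. The saving comes from following marginals, and this is also the
limitation of the method: it says nothing about the joint law of the sampled path
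or about Kullback--Leibler divergence. It also counts every leap with two or more
jumps as an error, even when the jumps are in unrelated coordinates. The
quadratic dependence on $D$ in \cite{campbell} therefore remains, and improving
it would require more information about the sampler than \eqref{eq:leap}.

\appendix
\section*{Appendix}

Section \ref{sec:primer} lists the facts about total variation that we use.
Section \ref{sec:proofs} proves the three results in the order in which they were
stated.

\section{Primer on Total Variation}\label{sec:primer}

If the entries of $v$ sum to zero, then $\tv v$ equals the total mass of its
negative part. For any matrix $A$, the triangle inequality gives
\begin{equation}\label{eq:rows}
  \tv{vA}\leq\sum_x|v(x)|\,\tv{A(x,\cdot)} .
\end{equation}
In particular, $\tv{vK}\leq\tv v$ for stochastic $K$, and
$\tv{vQ}\leq2\rho\tv v$. Finally, the distance between two product distributions
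is at most the sum of the distances between their factors, as one sees by
replacing the factors one at a time.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:step}}

\begin{proof}
By \eqref{eq:flux} and the zero row sums of $\hat R_t$ and $Q$,
\begin{align*}
  (q_t\hat R_t)(y)
  &=\sum_{x\neq y}\big\{q_t(x)\hat R_t(x,y)-q_t(y)\hat R_t(y,x)\big\}\\
  &=\sum_{x\neq y}\big\{q_t(y)Q(y,x)-q_t(x)Q(x,y)\big\}=-(q_tQ)(y).
\end{align*}
This proves \eqref{eq:split}. We bound its terms in turn, using \eqref{eq:rows}
for the first two.

\emph{Multiple jumps.} Fix $x$ and put $u=h\lambda^\theta_t(x)$. Row $x$ of
$K_{t,h}-\Id-h\hat R^\theta_t$ sums to zero. By \eqref{eq:leap}, its diagonal
entry is at least $e^{-u}-1+u\geq0$, and its entry at $y\neq x$ is at least
\[
  (e^{-u}-1)\,h\hat R^\theta_t(x,y)\geq-u\,h\hat R^\theta_t(x,y).
\]
Its negative part therefore has mass at most $u^2$. Since
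$u\leq h\lambda_t(x)+hM$ by \eqref{eq:M}, and $hM\leq1$, we have
$u^2\leq2h^2\lambda_t(x)^2+2hM$. So the first term has norm at most
$2h^2\E_{q_t}[\lambda_t^2]+2hM$.

\emph{Model error.} In each row of $\hat R^\theta_t-\hat R_t$, the off-diagonal
entries have absolute sum at most $M$, and so the diagonal entry has absolute
value at most $M$. Each row thus has norm at most $M$, and the second term has
norm at most $hM$.

\emph{Taylor remainder.} We have $\partial_sq_s=q_sQ$ and
$\tv{\partial_s^2q_s}=\tv{q_sQ^2}\leq(2\rho)^2\tv{q_s}=2\rho^2$. By Taylor's
formula at $t$, the third term has norm at most
$\frac12h^2\cdot2\rho^2=h^2\rho^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We may assume $MT\leq1$, since the distance between two distributions is at most
$1$. Proposition \ref{prop:step} then applies to every step.

\emph{Initialization.} If $v$ is a vector on $\X$ with zero sum, then
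$ve^{\tmix R}=\sum_av(a)\{e^{\tmix R}(a,\cdot)-\pi\}$ has zero sum and norm at
most $\frac14\sum_a|v(a)|=\frac12\tv v$. Put $m=T/\tmix$. Iterating from
$v=\delta_a-\pi$ gives $\tv{e^{TR}(a,\cdot)-\pi}\leq2^{-\lfloor m\rfloor}$. As
$q_T$ is a mixture of products of $D$ such rows, $\eta=\tv{\pref-q_T}$ is at most
$D2^{-\lfloor m\rfloor}\leq4D\,2^{-m}$. Let $L=\log_2(4D)\geq1$. Since
$\eta\leq1$,
\[
  \eta\leq\eta^{1/L}\leq\big(4D\,2^{-m}\big)^{1/L}=2\cdot2^{-m/L}=\emix .
\]

\emph{Summing the steps.} Since
$\mathcal L(y_{k-1})=\mathcal L(y_k)K_{t_k,\tau_k}$ and $K_{t_k,\tau_k}$ is
stochastic,
\[
  \tv{\mathcal L(y_{k-1})-q_{t_{k-1}}}
  \leq\tv{\mathcal L(y_k)-q_{t_k}}+\tv{q_{t_k}K_{t_k,\tau_k}-q_{t_{k-1}}} .
\]
Summing over $k$ and applying Proposition \ref{prop:step}, we obtain
\begin{equation}\label{eq:sum}
  \tv{\mathcal L(y_0)-\pdata}\leq
  3MT+\sum_{k=1}^N\tau_k^2\big(\rho^2+2\,\E_{q_{t_k}}[\lambda_{t_k}^2]\big)+\emix .
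\end{equation}

\emph{The second moment.} Exactly $D(S-1)$ states differ from $x$ in one
coordinate. By \eqref{eq:flux} and Assumption \ref{ass:ratio}, the reverse rate
from $x$ to each of them is at most $C_1|R|$, so $\lambda_t\leq(S-1)C_1\rho$.
Summing \eqref{eq:flux} over all pairs $x\neq y$ gives
$\E_{q_t}[\lambda_t]=\sum_yq_t(y)|Q(y,y)|\leq\rho$. Hence
\[
  \rho^2+2\,\E_{q_t}[\lambda_t^2]\leq\rho^2+2(S-1)C_1\rho^2\leq2SC_1\rho^2 .
\]
As $\sum_k\tau_k^2\leq\tau T$, this turns \eqref{eq:sum} into \eqref{eq:new}.
Finally, $SC_1\geq2$ gives $2SC_1\leq(SC_1)^2$, and \eqref{eq:old} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
Again we may assume $MT\leq1$. Fix $t>0$. The matrix $U=\Id+Q/\rho$ is stochastic
($\rho>0$ because $\tmix<\infty$), and
\[
  q_t=\sum_{n\geq0}w_n\,\pdata U^n,\qquad w_n=e^{-\rho t}(\rho t)^n/n! .
\]
So $q_t$ is the law of the state $Z$ reached from $\pdata$ after an independent
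number $J\sim\text{Poisson}(\rho t)$ of steps of $U$. Since
$\rho t\,w_n=(n+1)w_{n+1}$,
\begin{equation}\label{eq:poisson}
  \sum_{y\neq x}q_t(y)Q(y,x)\leq\rho\,(q_tU)(x)
  =\frac1t\sum_{n\geq1}n\,w_n\,(\pdata U^n)(x)
  =\frac1t\,\E\big[J\,\mathbf 1\{Z=x\}\big].
\end{equation}
If $q_t(x)=0$, the right side vanishes, so both sides of \eqref{eq:flux} are zero.
Thus \eqref{eq:flux} holds for all $x\neq y$, and the proofs of Proposition
\ref{prop:step} and of \eqref{eq:sum} apply unchanged. If $q_t(x)>0$, then
\eqref{eq:poisson} reads $\lambda_t(x)\leq\E[J\mid Z=x]/t$. By Jensen's
inequality,
\[
  \E_{q_t}[\lambda_t^2]\leq\E[J^2]/t^2=\rho^2+\rho/t .
\]
The sum in \eqref{eq:sum} is therefore at most
$3\rho^2\tau T+2\rho\sum_k\tau_k^2/t_k$. For $s\in(t_{k-1},t_k]$ we have
$\tau_k/t_k\leq\min(1,\tau/s)$, so
\[
  \sum_{k=1}^N\frac{\tau_k^2}{t_k}\leq\int_0^T\min\Big(1,\frac\tau s\Big)\,\rd s
  =\tau\Big(1+\log\frac T\tau\Big). \qedhere
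\]
\end{proof}

\end{document}
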